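\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\re}{Re}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title[The exact tail of the Bohnenblust--Hille ratio]
{The Exact Uniform Tail of the Complex Bohnenblust--Hille Ratio at the Threshold One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

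\begin{abstract}
The Bohnenblust--Hille ratio of a complex $m$-homogeneous polynomial is its
coefficient $\ell_{2m/(m+1)}$-norm divided by its supremum norm on the
polydisc. Pellegrino and Teixeira proved that, on the Euclidean coefficient
sphere of any monomial support, this ratio exceeds $1$ with probability
$O(m^{-2}\log m)$. We determine the true size of the largest such probability.
As $m\to\infty$, its supremum over all dimensions and all supports is
asymptotic to $\kappa(\log m/m)^{12}$, where $\kappa>0$ is given by an explicit
integral over the nonnegative trigonometric polynomials of degree at most four
and mean one. In all sufficiently large degrees the supremum is attained
exactly by the five-term arithmetic progressions. Every other support has
probability $O(m^{-12-c})$ for an absolute constant $c>0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In order to solve Bohr's problem on the absolute convergence of Dirichlet
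series, Bohnenblust and Hille \cite{BH} compared the coefficients of a complex
$m$-homogeneous polynomial with its maximum on the polydisc. They showed that
the ratio
\[
 R_m(P):=\frac{\|(a_\alpha)\|_{q_m}}{\|P\|_\infty},
 \qquad P(z)=\sum_{|\alpha|=m}a_\alpha z^\alpha,
 \qquad q_m:=\frac{2m}{m+1},
\]
has a bound depending on $m$ alone. The best bound was shown to be at most
exponential in \cite{DFOOS}, subexponential in \cite{BPS}, and at most
polynomial in \cite{PTgrowth}. The last paper also shows that its lower limit
is at least $2$.

Most polynomials nevertheless satisfy the inequality with constant $1$.
Pellegrino and Teixeira \cite[Theorem~A]{PT} fixed an arbitrary set of
monomials, chose the coefficients uniformly on the Euclidean sphere, and proved
that $R_m>1$ has probability at most $C(\log m)/m^2$, with $C$ absolute. In a
sequel \cite[Theorem~A]{PTrigid} they found the supports on which this event is
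empty: if $m$ is large in terms of the number of monomials, these are the
supports without three-term arithmetic progressions. They also showed that, in
this range, a polynomial with $R_m>1$ is close to a monomial whose exponent is
the center of such a progression. These results leave open how large the
probability can actually be.

We answer this question, including the leading constant and the extremal
supports (Theorem~\ref{thm:A}). The correct power of $m$ is $12$ rather than
$2$. Three-term progressions decide whether exceptional polynomials exist on a
small support, but five-term progressions carry the most of them. We also prove
a bound that takes the number of monomials into account (Theorem~\ref{thm:B}).

We keep the notation of \cite{PT}. Let
$\mathcal M_{m,n}:=\{\alpha\in\NN_0^n:|\alpha|=m\}$. A \emph{support} is a
nonempty set $\Lambda\subseteq\mathcal M_{m,n}$. For $0\ne a\in\CC^\Lambda$
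write $P_a(z):=\sum_{\alpha\in\Lambda}a_\alpha z^\alpha$ and
$R_m(a):=R_m(P_a)$. The uniform probability measure on the Euclidean unit
sphere of $\CC^\Lambda$ is denoted by $\mu_\Lambda$. A \emph{five-term
progression} is a set $\{\alpha+j\beta:j=0,\pm1,\pm2\}$ with $\beta\ne0$.
Finally, put
\begin{equation}\label{eq:kappa}
 \mathcal K:=\Bigl\{t\in\CC^4:\ 1+2\re\sum_{j=1}^4t_jz^j\ge0
 \text{ whenever }|z|=1\Bigr\},
 \qquad
 \kappa:=\frac{3\cdot2^{24}}{\pi^4}\int_{\mathcal K}|t_4|^4\,dt,
\end{equation}
where $dt$ is Lebesgue measure on $\CC^4$. The set $\mathcal K$ is a convex
neighborhood of $0$ inside the closed unit polydisc, so $0<\kappa<\infty$.

\begin{mainthm}\label{thm:A}
As $m\to\infty$,
\begin{equation}\label{eq:main}
 \sup_{n\ge1}\ \sup_{\varnothing\ne\Lambda\subseteq\mathcal M_{m,n}}
 \mu_\Lambda\{R_m>1\}
 =(\kappa+o(1))\left(\frac{\log m}{m}\right)^{12}.
\end{equation}
There are absolute constants $C,c>0$ such that every support
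$\Lambda\subseteq\mathcal M_{m,n}$ other than a five-term progression satisfies
\begin{equation}\label{eq:gap}
 \mu_\Lambda\{R_m>1\}\le Cm^{-12-c}\qquad(m\ge2).
\end{equation}
For all sufficiently large $m$, a support attains the supremum in
\eqref{eq:main} if and only if it is a five-term progression.
\end{mainthm}

The proof gives no numerical value for $c$. The next bound, by contrast, is
fully explicit. It is of order $m^{-(N-1)}$ when $t=1$ and $N$ is fixed.

\begin{mainthm}\label{thm:B}
Let $\Lambda\subseteq\mathcal M_{m,n}$ have $N\ge1$ elements, let $t>0$, and
suppose that $\rho:=N^{1/m}t^{-2}>1$. Then
\[
 \mu_\Lambda\{R_m>t\}\le \e\sqrt N\,\rho\,(\rho-1)^{N-1}.
\]
\end{mainthm}

Theorem~\ref{thm:A} also determines how many polynomials may be sampled in each
degree without losing the almost sure conclusion of \cite[Theorem~A]{PT}
(Corollary~\ref{cor:sampling}).

\subsection*{Proof architecture}
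The following informal count explains the exponent. Put $\eta=(\log m)/m$. On
the unit circle, the Laurent polynomial
\[
 1+uz-\overline u z^{-1}+\tfrac12u^2z^2+\tfrac12\overline u^{\,2}z^{-2}
\]
has $\|P\|_\infty^2-\|a\|_2^2=|u|^4/2$. For $|u|$ of order $\sqrt\eta$, passing
from $\ell_2$ to $\ell_{q_m}$ raises the squared coefficient norm by about
$2\eta|u|^2$. Thus $u$ may range over a disc of area about $\eta$. Three further
Fourier coefficients of $|P|^2$ must lie in discs of radius about $\eta^2$, and
the corresponding Jacobian is of order $\eta$. The resulting volume is of order
$\eta^{12}$.

Most of the work lies in showing that no other support does better.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Supports&Method&Result\\
\midrule
At least $14$ monomials&Brascamp--Lieb and packing&Proposition~\ref{prop:large}\\
Five-term progressions&Change of variables&Proposition~\ref{prop:five}\\
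All remaining supports&Orders of flatness and Jacobians&
 Propositions~\ref{prop:arc} and~\ref{prop:volume}\\
\bottomrule
\end{tabular}
\end{center}

\section{Notation and preliminaries}\label{sec:prelim}

Throughout, $m\ge2$, $N:=|\Lambda|$, $\eta_m:=(\log m)/m$, and $\TT$ is the unit
circle. We write $\vol$ for Lebesgue measure and $\Jac$ for the absolute value
of a real Jacobian determinant. The positive constants $C,c$ may change from
line to line. They are absolute in Section~\ref{sec:sphere}, and they may
depend on $\Lambda$ when $\Lambda$ is fixed. H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \|a\|_{q_m}^2\le N^{1/m}\|a\|_2^2.
\end{equation}

For a finite subset $\Lambda$ of $\ZZ^n$ or of $\QQ$, and $a\in\CC^\Lambda$,
define
\[
 A_\gamma(a):=\sum_{\alpha-\alpha'=\gamma}a_\alpha\overline{a_{\alpha'}},
 \qquad
 \Delta(a):=\max_{\gamma\ne0}|A_\gamma(a)|,
 \qquad
 h_m(a):=\|a\|_{q_m}^2-\|a\|_2^2.
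\]
If $\Lambda\subset\ZZ^n$, the $A_\gamma$ are the Fourier coefficients of
$|P_a|^2$ on $\TT^n$. The Fourier coefficients of the nonnegative function
$\|P_a\|_\infty^2-|P_a|^2$ are bounded by its mean. Hence, as in
\cite[Lemma~3.8]{PT}, $\Delta(a)\le\|P_a\|_\infty^2-\|a\|_2^2$, and
\begin{equation}\label{eq:necessary}
 R_m(a)>1\quad\Longrightarrow\quad\Delta(a)<h_m(a).
\end{equation}

Now let $0\in\Lambda\subset\QQ$ and $N\ge2$. We work in the chart $a_0=1$,
identified with $\CC^{N-1}$, and write
\[
 r^2:=\sum_{\alpha\ne0}|a_\alpha|^2,\qquad
 x_\gamma:=a_\gamma,\qquad y_\gamma:=\overline{a_{-\gamma}}\qquad(\gamma>0).
\]
Coefficients outside $\Lambda$ are zero. The image of $\mu_\Lambda$ under
$a\mapsto a/a_0$ has the Fubini--Study density
\begin{equation}\label{eq:density}
 (N-1)!\,\pi^{-(N-1)}(1+r^2)^{-N}.
\end{equation}
Set
\[
 U_\Lambda:=\{a:a_0=1,\ |a_\alpha|\le1\text{ for all }\alpha\},\qquad
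 E_\Lambda(\eta):=\{a\in U_\Lambda:r>0,\ \Delta(a)\le\eta r^2\}.
\]
If $r>0$, then $\Delta(a)>0$, since the difference of the largest and smallest
exponents with nonzero coefficients is represented only once. By compactness,
\begin{equation}\label{eq:shrink}
 r\longrightarrow0\quad\text{uniformly on }E_\Lambda(\eta)
 \text{ as }\eta\downarrow0.
\end{equation}
A quantitative concentration estimate of this kind is
\cite[Lemma~2.3]{PTrigid}.

\begin{lemma}\label{lem:gain}
There is $C=C(N)$ such that $h_m(a)\le C\eta_mr^2$ whenever $a\in U_\Lambda$
and $r\ge m^{-7}$.
\end{lemma}

\begin{proof}
Put $\xi:=\sum_{\alpha\ne0}|a_\alpha|^{q_m}\le N$. By H\"older's inequality,
\[
 \xi\le r^2(N/r^2)^{1/(m+1)}\le r^2(1+C\eta_m).
\]
The claim follows because
$\|a\|_{q_m}^2=(1+\xi)^{1+1/m}\le1+\xi+C\xi/m$.
\end{proof}

We use three standard facts of real algebraic geometry; see
\cite[Sections~8.1, 2.6 and~11.5]{BCR}.
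\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=3em]
\item\label{S1} (Curve selection.) If $0$ lies in the closure of a
semialgebraic set $X\subseteq\RR^d$, there is a real analytic map
$\varphi:(-1,1)\to\RR^d$ with $\varphi(0)=0$ and $\varphi((0,1))\subseteq X$.
\item\label{S2} A semialgebraic function of $\eta>0$ that tends to zero as
$\eta\downarrow0$ is $O(\eta^c)$ for some $c>0$.
\item\label{S3} If $\Psi:\RR^d\to\RR^d$ is a polynomial map of degree at most
two and $\Jac\Psi\ge J>0$ on a semialgebraic set $X$, then
$\vol X\le2^dJ^{-1}\vol\Psi(X)$.
\end{enumerate}
The last fact combines the area formula with B\'ezout's bound $2^d$ for the
number of nondegenerate preimages of a point.

\section{Coefficient-sphere estimates}\label{sec:sphere}

The geometric Brascamp--Lieb inequality \cite[Proposition~2.8]{BCCT} concerns
linear maps $B_j:\RR^d\to\RR^{d_j}$ and weights $w_j>0$ with $B_jB_j^*=I$ and
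$\sum_jw_jB_j^*B_j=I$. It asserts that
\[
 \int_{\RR^d}\prod_jf_j(B_jx)^{w_j}\,dx\le\prod_j\Bigl(\int f_j\Bigr)^{w_j}
\]
for nonnegative integrable $f_j$. Its use for volumes and Gaussian measures of
convex bodies goes back to Ball \cite{Ball} and to Schechtman and
Schmuckenschl\"ager \cite{SS}. We apply it to the frame of
\cite[Lemma~3.4]{PT}, and the second bound below is essentially from there. For
the first bound we replace the Gaussian by a growing weight.

\begin{lemma}\label{lem:BL}
For every support $\Lambda\subseteq\mathcal M_{m,n}$ and every $\rho>1$,
\[
 \mu_\Lambda\{\|P_a\|_\infty^2\le\rho\}
 \le\min\bigl\{\e\sqrt N\rho(\rho-1)^{N-1},\ 2\exp(-N\e^{-2\rho})\bigr\}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $\Pi$ and put $L:=N/\rho$. Let $z$ run over the
$n$-tuples of $(m+1)$st roots of unity. The monomials in $\Lambda$ are
orthonormal on this grid, so the maps $B_za:=N^{-1/2}P_a(z)$, with equal weights
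$N(m+1)^{-n}$, satisfy the hypotheses above. Take
$f_z(\zeta):=\e^{\lambda|\zeta|^2}\mathbf 1_{\{|\zeta|\le1\}}$ with real
$\lambda\ne0$. This gives
\[
 \int_{\{\|P_a\|_\infty^2\le N\}}\e^{\lambda\|a\|_2^2}\,da
 \le\pi^N\Bigl(\frac{\e^\lambda-1}{\lambda}\Bigr)^N.
\]
The domain contains $\sqrt x\,a$ whenever $0\le x\le L$, $\|a\|_2=1$ and
$\|P_a\|_\infty^2\le\rho$. In polar coordinates we obtain
\begin{equation}\label{eq:BL}
 \frac{\Pi}{(N-1)!}\int_0^L\e^{\lambda x}x^{N-1}\,dx
 \le\Bigl(\frac{\e^\lambda-1}{\lambda}\Bigr)^N.
\end{equation}

For $\lambda>0$, the substitution $x=L\e^{-y}$ and the inequality
$\e^{-y}\ge1-y$ show that the integral is at least
$L^N\e^{\lambda L}/(\lambda L+N)$. Choose $\lambda=\rho/(\rho-1)$, so that
$\lambda(N-L)=N$ and $\lambda L=N/(\rho-1)$. Then
\[
 \Pi\le\frac{N!\,\e^N}{N^N}\,\rho(\rho-1)^{N-1}
 \le\e\sqrt N\rho(\rho-1)^{N-1}.
\]
For $\lambda=-2\rho$, inequality \eqref{eq:BL} reads
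$\Pi\cdot\mathbb P\{Z\le2N\}\le(1-\e^{-2\rho})^N$, where $Z$ has density
$x^{N-1}\e^{-x}/(N-1)!$ on $(0,\infty)$. Since $\mathbb EZ=N$, Markov's
inequality gives the second bound.
\end{proof}

\subsection{Proof of Theorem B}

\begin{proof}
By \eqref{eq:holder}, a unit vector with $R_m(a)>t$ has
$\|P_a\|_\infty^2<\rho$. Apply Lemma~\ref{lem:BL}.
\end{proof}

\subsection{Supports with at least fourteen monomials}

\begin{proposition}\label{prop:large}
If $\Lambda\subseteq\mathcal M_{m,n}$ and $N\ge14$, then
$\mu_\Lambda\{R_m>1\}\le Cm^{-13}$, with $C$ absolute.
\end{proposition}

\begin{proof}
Put $\rho:=N^{1/m}$. We may assume that $m$ is large.

\smallskip\noindent\textbf{Case 1: $\rho\le3/2$.}
Here $\rho-1\le\min\{1/2,(3\log N)/(2m)\}$, so Theorem~\ref{thm:B} gives the
bound $C\sqrt N\,2^{-N}(\log N)^{13}m^{-13}\le Cm^{-13}$.

\smallskip\noindent\textbf{Case 2: $3/2<\rho<16$.}
By \eqref{eq:holder} and Lemma~\ref{lem:BL}, the measure is at most
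$2\exp(-\e^{-32}(3/2)^m)$.

\smallskip\noindent\textbf{Case 3: $\rho\ge16$.}
We use a short form of the packing argument in \cite[Section~3.2]{PT}. Let
$Q(z):=\sum_{\alpha\in\Lambda}z^\alpha$ and $j:=\lfloor\rho/8\rfloor\ge\rho/16$.
An $m$-homogeneous polynomial satisfies
$\|Q\|_{L^{2j}(\TT^n)}\le j^{m/2}\|Q\|_{L^2(\TT^n)}$; see \cite{Bayart} or
\cite[Lemma~3.2]{PT}. Hence $\{|Q|>N/2\}$ has Haar measure at most
$(4j^m/N)^j\le2^{-mj}$. Avoiding its translates one point at a time, we find
$2^{mj}$ points $z_i\in\TT^n$ with $|Q(z_i\overline{z_l})|\le N/2$ for $i\ne l$.

Let $g$ be a standard complex Gaussian vector in $\CC^\Lambda$. The variables
$X_i:=\sqrt{2/N}\re P_g(z_i)$ are standard real Gaussians with covariances at
most $1/2$. Sudakov's inequality and Gaussian concentration
\cite[Chapters~5 and~13]{BLM} give
\[
 \mathbb E\max_iX_i\ge c\sqrt{m\rho},\qquad
 \mathbb P\{\max_iX_i\le\mathbb E\max_iX_i-x\}\le\e^{-x^2/2}\quad(x>0).
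\]
The direction of $g$ has law $\mu_\Lambda$ and is independent of $\|g\|_2$.
Moreover, $\|g\|_2^2\le2N$ with probability at least $1/2$. On that event,
$R_m(g)>1$ implies $\max_iX_i\le2\sqrt\rho$ by \eqref{eq:holder}. Therefore
$\mu_\Lambda\{R_m>1\}\le2\e^{-cm}$ for large $m$.
\end{proof}

\section{The order of flatness near a monomial}\label{sec:flat}

In this section we bound the order to which $\Delta$ can vanish in terms of $r$.
The bounds depend on the additive structure of $\Lambda$.

Let $T\subseteq S$ be finite sets of positive rationals with $1\in T$, and put
\[
 \Sigma:=S\cup(T+1),\qquad s:=|S|,\qquad k:=|T|,\qquad \sigma:=|\Sigma|.
\]
Note that $1,2\in\Sigma$ and $\max\Sigma\notin T$. Call a real number $D$
\emph{admissible} for $(S,T)$ if the following four conditions hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item If $\sigma\le2$, then $D\le3$.
\item If $\sigma\le3$, then $D\le4$, except that only $D\le5$ is required for
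the \emph{exceptional pair} $S=\{1,2,3\}$, $T=\{1,2\}$.
\item If $\sigma\le4$, then $D<\max\{6,\,2+s+k/2\}$.
\item If $\sigma\le5$, then $D<11$.
\end{enumerate}
For a given pair, the first condition that applies implies the later ones.
Admissibility is preserved when $D$ decreases and when $S$ and $T$ are enlarged.
For (ii), this is because the exceptional pair has no proper enlargement with
$\sigma\le3$.

\subsection{Products with a long initial gap}

The first lemma is a classical fact about roots of unity of prime order.

\begin{lemma}\label{lem:prime}
Let $\ell$ be prime. Let $F,G\in\CC[z]$ be nonconstant, with $F(0)=G(0)=1$,
$\deg F+\deg G\le\ell$ and $FG\equiv1\pmod{z^\ell}$. Then $F-1$ and $G-1$ have
exactly $\ell$ nonzero coefficients in total.
\end{lemma}

\begin{proof}
After a dilation of $z$, we have $FG=1-z^\ell$. Put $d:=\deg F<\ell$. For
$1\le j\le d$, the $j$th coefficient of $F$ is, up to sign, a sum of
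$\binom dj$ roots of $z^\ell=1$. Since $1+z+\dots+z^{\ell-1}$ is irreducible
over $\QQ$, such a sum can vanish only if $\ell$ divides its number of terms.
But $\ell\nmid\binom dj$. The same argument applies to $G$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $F=1+\sum f_\gamma z^\gamma$ and $G=1+\sum g_\gamma z^\gamma$ be finite
formal sums with complex coefficients and rational exponents $\gamma\ge1$, and
assume $f_1g_1\ne0$. Let $S$ be the set of positive exponents occurring in $F$
or $G$, and $T$ the set of those occurring in both. Let $M$ be the least
exponent occurring in $FG-1$. If $\max S<M$, then $M$ is admissible for $(S,T)$.
\end{lemma}

\begin{proof}
We may assume $M>2$ and $\sigma\le5$. Then $f_2+g_2+f_1g_1=0$, so $2\in S$ and
$\sigma\le s+k-1$.

For $1<x\le M$, let $F_x,G_x$ consist of the terms of $F,G$ with exponent less
than $x$. The sum $F_xG_x-1$ is nonzero and has no exponent below $x$. Hence
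\begin{equation}\label{eq:truncate}
 x\le\deg F_x+\deg G_x.
\end{equation}
Write $\Sigma=\{1=d_1<\dots<d_\sigma\}$ and put $d_{\sigma+1}:=M$. We claim that
\begin{equation}\label{eq:fib}
 d_{j+1}\le d_j+d_{j-1}\qquad(2\le j\le\sigma).
\end{equation}
If $j<\sigma$ and either $d_j\in T$ or $d_{j+1}\in T+1$, then
$d_{j+1}\le d_j+1$. In all other cases $d_j\notin T$ and $d_{j+1}\le M$, and
\eqref{eq:truncate} with $x=d_{j+1}$ proves the claim. In particular $M\le3$ if
$\sigma=2$. From now on, $\sigma\ge3$.

\smallskip\noindent\textbf{Case 1: $\Sigma\not\subset\NN$.}
Let $\gamma=d_j$ be the least noninteger in $\Sigma$. By minimality,
$\gamma\in S$, and the coefficient of $z^\gamma$ in $FG$ is $f_\gamma+g_\gamma$.
This coefficient vanishes, so $\gamma\in T$. Thus
$\{1,2,\gamma,\gamma+1\}\subseteq\Sigma$, $\sigma\ge4$ and $j<\sigma$. We apply
\eqref{eq:fib}, reading bounds on $d_6$ only when $\sigma=5$.
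\begin{itemize}[leftmargin=1.5em]
\item If $j=2$, then $d_3\le2$, $d_4<3$, $d_5<5$ and $d_6<8$.
\item If $j=3$, then $d_3<3$, $d_4<4$, $d_5<7$ and $d_6<11$. As $k\ge2$, this
suffices unless $\sigma=4$ and $s=3$. In that case $S=\{1,2,\gamma\}$ and
$M\le2\gamma<6$.
\item If $j=4$, then $\sigma=5$, $d_4<5$, $d_5<6$ and $M<11$.
\end{itemize}

\smallskip\noindent\textbf{Case 2: $\Sigma\subset\NN$.}
Now $M$ is an integer, $d_2=2$ and $d_3=3$. If $\sigma=3$, then
$M\le\deg F+\deg G\le5$. By Lemma~\ref{lem:prime}, $M=5$ forces $s+k=5$, which
is the exceptional pair.

Let $\sigma\ge4$. We show that
\begin{equation}\label{eq:d4d5}
 \text{either}\quad d_4=4,\ d_5\le7,\qquad\text{or}\quad d_4=5,\ d_5\le6.
\end{equation}
By \eqref{eq:fib}, we only need to exclude $d_4=5$, $d_5>6$. In that situation
$4,6\notin\Sigma$, so $3\notin T$ and $5\in S\setminus T$. The coefficient of
$z^6$ in $FG$ is then $f_5g_1+f_1g_5\ne0$, so $M\le6$. But $d_5$ equals $M$ or
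belongs to $S$, a contradiction.

If $\sigma=5$, then \eqref{eq:d4d5} gives $M\le\deg F+\deg G\le11$. By
Lemma~\ref{lem:prime}, $M=11$ would force $s+k=11$, whereas $k\le s\le5$.

If $\sigma=4$, then $M=d_5\le7$. When $M=7$, we have $d_4=4$, and
Lemma~\ref{lem:prime} gives $(s,k)=(4,3)$, so (iii) holds. When $M\le6$,
condition (iii) holds unless $2+s+k/2\le6$. Since $s+k\ge5$ and $k\le s$, this
leaves only $(s,k)=(3,2)$. Then $S=\{1,2,\gamma\}$, and $\gamma\le4$ by
\eqref{eq:truncate}. If $\gamma=3$, then $T=\{1,3\}$, and the coefficient of
$z^5$ in $FG$ is $f_2g_3+f_3g_2$. If $\gamma=4$, then $T=\{1,2\}$ because
$3\in\Sigma$, and that coefficient is $f_4g_1+f_1g_4$. In both cases exactly one
of the two summands is nonzero. Hence $M\le5$.
\end{proof}

\subsection{Analytic arcs}

To a finite set $\Lambda\subset\QQ$ containing $0$ we attach the sets
\begin{equation}\label{eq:ST}
 S:=\{|\alpha|:0\ne\alpha\in\Lambda\},\qquad
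 T:=\{\gamma>0:\gamma\in\Lambda,\ -\gamma\in\Lambda\}.
\end{equation}
Along an arc, the coefficients may tend to zero at unrelated rates. We handle
this by the usual Newton polygon device of rescaling at the least slope.

\begin{proposition}\label{prop:arc}
Let $\{-1,0,1\}\subseteq\Lambda\subset\QQ$ be finite. Let $a(\tau)\in\CC^\Lambda$
be real analytic near $\tau=0$, with $a_0\equiv1$, and suppose that $a_1$
vanishes at $0$ to a finite order $\nu\ge1$. Write $v$ for the order of
vanishing at $0$ divided by $\nu$. If $v(a_{-1})=1$ and $v(a_\alpha)\ge1$ for
all $\alpha\ne0$, then
\[
 D:=\min_{\gamma>0}v(A_\gamma(a))
\]
is admissible for the pair \eqref{eq:ST}.
\end{proposition}

\begin{proof}
The number $D$ is finite because $\Delta>0$ when $r>0$. We use induction on
$|\Lambda|$, and we may assume $D>3$ and $\sigma\le5$. If $v(a_\alpha)\ge D$ for
some $\alpha$, then deleting $\alpha$ does not decrease $D$, and the induction
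hypothesis applies. So assume that $v(a_\alpha)<D$ for every $\alpha\in\Lambda$.

Put $\lambda:=\min_{\alpha\ne0}v(a_\alpha)/|\alpha|\in(0,1]$ and, for
$\gamma>0$,
\[
 f_\gamma:=\lim_{\tau\downarrow0}\tau^{-\nu\lambda\gamma}x_\gamma(\tau),\qquad
 g_\gamma:=\lim_{\tau\downarrow0}\tau^{-\nu\lambda\gamma}y_\gamma(\tau).
\]
The sums $F:=1+\sum f_\gamma z^\gamma$ and $G:=1+\sum g_\gamma z^\gamma$ are not
both constant. Let $M$ be the least exponent in $FG-1$. A term
$a_\alpha\overline{a_{\alpha'}}$ of $A_\gamma$ with $\alpha\alpha'>0$ has
$|\alpha|+|\alpha'|>\gamma$. Therefore $\tau^{-\nu\lambda\gamma}A_\gamma$ tends
to the coefficient of $z^\gamma$ in $FG$, and
\begin{equation}\label{eq:DM}
 D\le\lambda M\le\lambda(\deg F+\deg G).
\end{equation}
Each positive exponent $\gamma$ occurring in $F$ or $G$ satisfies
$1\le\lambda\gamma<D$. In particular, $1\le\gamma<M$. If $\lambda=1$, then
$f_1g_1\ne0$, and Lemma~\ref{lem:product} finishes the proof.

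Assume $\lambda<1$. Let $\beta$ be the least positive exponent in $F$ or $G$,
and put $w:=\lambda\beta$. Then $1\le w<\beta$ and $w<D$. Since $\beta<M$, we
have $f_\beta=-g_\beta\ne0$. Thus
\[
 \beta\in T,\qquad k\ge2,\qquad \{1,2,\beta,\beta+1\}\subseteq\Sigma.
\]
We use three observations.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item If $2\beta\notin S$, then $D\le2w$. Indeed, the coefficient of
$z^{2\beta}$ in $FG$ is $f_\beta g_\beta\ne0$.
\item The quotient $D/\lambda$ is at most the sum of the two largest elements of
$\Sigma$. This follows from \eqref{eq:DM}, because $\max\Sigma\notin T$.
\item For $1<x\le\beta$, the number $\lambda x$ is admissible for the pair
attached to $\Lambda\cap(-x,x)$. Indeed, the deleted coefficients have
$v\ge\lambda x$, and $D>\lambda x$, so the induction hypothesis applies.
\end{enumerate}

\smallskip\noindent\textbf{Case 1: $\beta=2$.}
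Here $\sigma\ge3$. If $4\notin S$, then (a) gives $D<4$. Suppose that $4\in S$,
so that $\{1,2,3,4\}\subseteq\Sigma$.

If $\sigma=4$, then (b) gives $D<7$, which suffices when $s=4$. When $s=3$, we
have $S=\{1,2,4\}$ and $4\notin T$, so \eqref{eq:DM} gives $D<6$.

If $\sigma=5$, let $\gamma$ be the remaining element of $\Sigma$. For
$\gamma\le7$, (b) gives $D<11$. For $\gamma>7$, we have $4\notin T$. The parts
of $F$ and $G$ with exponents at most $4$ then have a nonconstant product of
degree at most $7$. It agrees with $FG$ below the exponent $\gamma$, so
$D<M\le7$.

\smallskip\noindent\textbf{Case 2: $\beta\ne2$.}
Here $\sigma\ge4$. We first check that
\begin{equation}\label{eq:w3}
 \Sigma\cap(0,\beta)\subseteq\{1,2\}\quad\Longrightarrow\quad w<3.
\end{equation}
This is clear if $\beta\le3$. Otherwise $2\notin T$, and
$\Lambda':=\Lambda\cap(-\beta,\beta)$ lies in $\{-1,0,1,2\}$ or in its
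reflection. Let $a'$ be the restriction of $a$ to $\Lambda'$. By induction,
$v(A_j(a'))\le3$ for some $j\in\{1,2,3\}$. Since $j<\beta$, every term of
$A_j(a)-A_j(a')$ pairs a deleted coefficient with a coefficient other than
$a_0$. So this difference has $v\ge w+1$. As $v(A_j(a))>3$, it follows that
$w\le2$. This proves \eqref{eq:w3}.

If $\sigma=4$, then $2\beta\notin\Sigma$, and (a) and \eqref{eq:w3} give $D<6$.

Let $\sigma=5$, and write $\Sigma=\{1,2,\beta,\beta+1,\gamma\}$. If
$\gamma=2\beta$, then (b) and \eqref{eq:w3} give
$D\le\lambda(3\beta+1)<3w+1<10$. Otherwise $D\le2w$ by (a), and it suffices to
prove $w\le5$. We may assume $\beta>5$. If $\gamma\ne\beta-1$, the set $\Sigma$
attached to $\Lambda\cap(-\beta,\beta)$ lies in $\{1,2,\gamma\}$, and (c) gives
$w\le5$. If $\gamma=\beta-1$, the set $\Sigma$ attached to
$\Lambda\cap(-\gamma,\gamma)$ is $\{1,2\}$. Then (c) gives
$\lambda(\beta-1)\le3$, so $w<4$.
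\end{proof}

\begin{corollary}\label{cor:flat}
Let $\{-1,0,1\}\subseteq\Lambda\subset\QQ$ be finite, let $\varepsilon>0$, and
let $\theta$ be a rational number that is not admissible for the pair
\eqref{eq:ST}. Then $r^\theta/\Delta(a)\to0$ as $r\downarrow0$, uniformly over
all $a$ with $a_0=1$ and $|a_1|,|a_{-1}|\ge\varepsilon r$.
\end{corollary}

\begin{proof}
Otherwise, for some $C$, the origin of the chart lies in the closure of the
semialgebraic set
$\{r>0,\ |a_{\pm1}|\ge\varepsilon r,\ \Delta\le Cr^\theta\}$. The arc given by
\ref{S1} satisfies the hypotheses of Proposition~\ref{prop:arc} and has
$D\ge\theta$. This would make $\theta$ admissible.
\end{proof}

\section{Volume estimates near a monomial}\label{sec:volume}

In this section $\Lambda$ is fixed and $\eta\downarrow0$. By \eqref{eq:shrink},
$r$ is as small as we wish on $E_\Lambda(\eta)$. The \emph{shell of radius
$\varrho$} is the set $\{\varrho/2<r\le\varrho\}$.

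\subsection{The exceptional pair}

\begin{lemma}\label{lem:six}
Let $\Lambda$ be $\{-2,-1,0,1,2,3\}$ or its reflection. There is $K\ge1$ such
that
\[
 \vol\{a\in E_\Lambda(\eta):r\ge K\sqrt\eta\}=O(\eta^{38/3}).
\]
\end{lemma}

\begin{proof}
Interchanging $x$ and $y$ preserves every $A_\gamma$, so it suffices to treat
the first set. There
\begin{align*}
 A_1&=x_1+y_1+x_2\overline{x_1}+x_3\overline{x_2}+y_2\overline{y_1},&
 A_2&=x_2+y_2+x_1y_1+x_3\overline{x_1},\\
 A_3&=x_3+x_2y_1+x_1y_2,&
 A_4&=x_3y_1+x_2y_2,\qquad A_5=x_3y_2.
\end{align*}
On the set in question, $\Delta\le K^{-2}r^4$. Put $\omega:=|x_2|+|y_2|$. The
formulas for $A_2,A_3,A_4$ give, in turn,
\[
 x_2+y_2=O(r^2),\qquad x_3=O(r\omega+r^4),\qquad x_2y_2=O(r^2\omega+r^4).
\]
Since $\omega^2\le C(|x_2+y_2|^2+|x_2y_2|)$, we get $\omega=O(r^2)$ and
$x_3=O(r^3)$. Also $x_1+y_1=O(r^2)$, so $u:=x_1$ has $|u|\asymp r$. Write
\[
 (y_1,x_2,y_2,x_3)=(ut_1,u^2t_2,u^2t_3,u^3t_4).
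\]
Then $t$ is bounded independently of $K$. As a function of $t$, the vector
$(A_j/u^j)_{j=1}^4$ differs from
\[
 \Phi(t):=(1+t_1,\ t_1+t_2+t_3,\ t_1t_2+t_3+t_4,\ t_1t_4+t_2t_3)
\]
by $O(|u|^2)$ in the $C^1$ norm on bounded sets. In particular,
$\Phi(t)=O(K^{-2}+r^2)$.

The zeros of $\Phi$ are given by $t_1=-1$, $t_3=1-t_2$, $t_4=2t_2-1$ and
$t_2^2+t_2-1=0$. The quadratic has simple roots, so both zeros are
nondegenerate, and $t_3t_4\ne0$ at both. For large $K$ and small $\eta$, the
point $t$ is close to one of them. This has two consequences. First,
$|A_5|\ge cr^5$, so $r\le C\eta^{1/3}$. Second, the map
$a\mapsto(u,A_1,\dots,A_4)$ has Jacobian at least
\[
 c\,|u|^{2(1+2+3+4)-2(1+2+2+3)}\ge cr^4.
\]
By \ref{S3}, the shell of radius $\varrho$ contributes at most
$C\varrho^{-4}\varrho^2(\eta\varrho^2)^8=C\eta^8\varrho^{14}$. Summing over
dyadic $\varrho\le C\eta^{1/3}$ proves the lemma.
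\end{proof}

\subsection{General supports}

The next proof splits the coefficients into a symmetric and an antisymmetric
part about the center. This splitting also appears in
\cite[Lemmas~2.4 and~2.5]{PTrigid}.

\begin{proposition}\label{prop:volume}
Let $0\in\Lambda\subset\QQ$ be finite, with $N\ge2$, and not of the form
$\{0,\pm b,\pm2b\}$. Then there is $c=c(\Lambda)>0$ such that
$\vol E_\Lambda(\eta)=O(\eta^{12+c})$ as $\eta\downarrow0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: coordinates.}
With $S,T$ as in \eqref{eq:ST}, use the real-linear coordinates
\[
 p_\gamma:=x_\gamma+y_\gamma\quad(\gamma\in S),\qquad
 u_\gamma:=\tfrac12(x_\gamma-y_\gamma)\quad(\gamma\in T).
\]
Put $p_\gamma:=0$ for $\gamma\notin S$. Extend each $u\in\CC^T$ to $\QQ$ by
$u_{-\gamma}:=-\overline{u_\gamma}$, and by zero outside $T\cup(-T)$. For
$\gamma>0$,
\begin{equation}\label{eq:quadratic}
 A_\gamma=p_\gamma+Q_\gamma(p,u),\qquad Q_\gamma(0,u)=-(u*u)_\gamma,
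\end{equation}
where $Q_\gamma$ is a complex-valued quadratic form in the real coordinates and
$*$ denotes convolution. On $E_\Lambda(\eta)$ we therefore have
$\|p\|_2=O(r^2)$ and $\|u\|_2\asymp r$. In particular, $E_\Lambda(\eta)$ is
empty for small $\eta$ if $T=\varnothing$. Assume $T\ne\varnothing$.

\smallskip\noindent\textbf{Step 2: localization in the direction of $u$.}
Fix a unit vector $u^0\in\CC^T$. Let $b$ be the largest index with
$u^0_b\ne0$, and put $T':=\{\gamma\in T:\gamma+b\notin S\}$. For $u\in\CC^T$,
define the real-linear map
\[
 L_u:\CC^{T'}\longrightarrow\CC^{T'},\qquad
 L_u\xi:=\bigl((u*\xi)_{\gamma+b}\bigr)_{\gamma\in T'},
\]
where $\xi$ is extended in the same way as $u$. If $\gamma$ is the largest index
with $\xi_\gamma\ne0$, then $(u^0*\xi)_{\gamma+b}=u^0_b\xi_\gamma\ne0$. Thus
$L_{u^0}$ is invertible. Likewise $(u^0*u^0)_{2b}=(u_b^0)^2\ne0$.

Choose a spherical cap $\Omega$ about $u^0$ on which $|u_b|$, $|(u*u)_{2b}|$ and
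$|\det L_u|$ are bounded away from zero; an empty determinant is $1$. Finitely
many such caps cover the unit sphere. It therefore suffices to estimate
\[
 E(\eta):=\{a\in E_\Lambda(\eta):u/\|u\|_2\in\Omega\}.
\]
If $2b\notin S$, then \eqref{eq:quadratic} gives $|A_{2b}|\ge cr^2-Cr^3$, so
$E(\eta)$ is empty for small $\eta$. Otherwise we divide $\Lambda$ by $b$. We
may thus assume
\[
 b=1\in T,\qquad 2\in S,\qquad |T'|=\sigma-s\le k-1,\qquad
 |a_{\pm1}|\ge cr\ \text{ on }E(\eta).
\]

\smallskip\noindent\textbf{Step 3: the volume of a shell.}
Consider the map of degree at most two
\[
 \Psi(p,u):=\bigl((A_\gamma)_{\gamma\in S},\ (A_{\gamma+1})_{\gamma\in T'},\
 (u_\gamma)_{\gamma\in T\setminus T'}\bigr).
\]
On $E(\eta)$, the derivative of its first two blocks with respect to $p$ and
$(u_\gamma)_{\gamma\in T'}$ is
\[
 \begin{pmatrix}I+O(r)&O(r)\\ O(r)&-2L_u+O(r^2)\end{pmatrix}.
\]
The Schur complement is $-2L_u+O(r^2)$, so $\Jac\Psi\ge cr^{2(\sigma-s)}$. By
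\ref{S3}, the part of $E(\eta)$ in the shell of radius $\varrho$ has volume at
most
\[
 C\varrho^{-2(\sigma-s)}(\eta\varrho^2)^{2\sigma}\varrho^{2(k-\sigma+s)}
 =C\eta^{2\sigma}\varrho^{4s+2k}.
\]
Summing over dyadic shells gives, for all $\varrho\ge0$,
\begin{equation}\label{eq:shell}
 \vol\{a\in E(\eta):r\le\varrho\}\le C\eta^{2\sigma}\varrho^{4s+2k}.
\end{equation}

\smallskip\noindent\textbf{Step 4: the largest radius.}
Let $\varrho(\eta)$ be the supremum of $r$ on $E(\eta)$, or $0$ if that set is
empty. This function is semialgebraic and tends to zero. If $\sigma\ge6$, the
result follows from \ref{S2} and \eqref{eq:shell}.

If $(S,T)$ is the exceptional pair, then \eqref{eq:shell} bounds the part
$r\le K\sqrt\eta$ by $O(\eta^{14})$, and Lemma~\ref{lem:six} bounds the rest by
$O(\eta^{38/3})$.

In the remaining cases, put
\[
 \theta:=2+\frac{2s+k}{6-\sigma}.
\]
We check that $\theta$ is not admissible, using $s\ge2$ and
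$1\le k\le s\le\sigma\le s+k-1$.
\begin{itemize}[leftmargin=1.5em]
\item If $\sigma=2$, then $\theta\ge13/4>3$.
\item If $\sigma=3$, then $s=3$, since $s=2$ would give $S=T=\{1,2\}$, contrary
to the hypothesis on $\Lambda$. Hence $\theta\ge13/3>4$.
\item If $\sigma=4$, then $s\ge3$ and $s+k\ge5$, so $\theta=2+s+k/2\ge6$.
\item If $\sigma=5$, then $s\ge3$ and $s+k\ge6$, so $\theta=2+2s+k\ge11$.
\end{itemize}
By Corollary~\ref{cor:flat}, we have
$r^{\theta-2}\le\eta\,r^\theta/\Delta=o(\eta)$ uniformly on $E(\eta)$. Applying
\ref{S2} to $\varrho(\eta)^{\theta-2}/\eta$ gives
$\varrho(\eta)^{\theta-2}=O(\eta^{1+c})$. Since
$(4s+2k)/(\theta-2)=12-2\sigma>0$, the result follows from \eqref{eq:shell}.
\end{proof}

\section{The five-term progression}

One chart is not covered by Proposition~\ref{prop:volume}. For
$\Lambda=\{-2,\dots,2\}$ we regard $P_a$ as a Laurent polynomial on $\TT$, and
we define $R_m(a)$ by the same formula as before.

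\begin{proposition}\label{prop:five}
Let $\Lambda=\{-2,-1,0,1,2\}$ and $X_m:=\{a\in U_\Lambda:R_m(a)>1\}$. As
$m\to\infty$, we have $r\to0$ uniformly on $X_m$, and
\[
 \eta_m^{-12}\vol X_m\longrightarrow2^{21}\int_{\mathcal K}|t_4|^4\,dt.
\]
\end{proposition}

\begin{proof}
Write $\eta:=\eta_m$ and $u:=x_1$. The ball $r<m^{-7}$ has volume
$o(\eta^{12})$. Outside it, $X_m\subseteq E_\Lambda(C\eta)$ by
\eqref{eq:necessary} and Lemma~\ref{lem:gain}. With \eqref{eq:shrink}, this
proves the first assertion. On the present support,
\[
 A_1=u+y_1+x_2\overline u+y_2\overline{y_1},\quad
 A_2=x_2+y_2+uy_1,\quad A_3=x_2y_1+uy_2,\quad A_4=x_2y_2.
\]

\smallskip\noindent\textbf{Step 1: the size of $u$.}
On $E_\Lambda(C\eta)$ we have $u+y_1=O(r^2)$, $x_2+y_2=O(r^2)$ and
$x_2y_2=o(r^2)$. Hence $|u|\asymp r$ and, uniformly,
\begin{equation}\label{eq:near}
 |y_1+u|+|x_2|+|y_2|=o(|u|).
\end{equation}
The equations for $A_2$ and $A_3$ are linear in $x_2,y_2$, with solution
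\[
 x_2=\frac{u(A_2-uy_1)-A_3}{u-y_1},\qquad
 y_2=\frac{A_3-y_1(A_2-uy_1)}{u-y_1}.
\]
Whenever \eqref{eq:near} holds and $A_2,A_3=O(\eta|u|^2)$, this yields
\begin{equation}\label{eq:x2y2}
 x_2,\ y_2=\bigl(\tfrac12+o(1)\bigr)u^2+O(\eta|u|).
\end{equation}
So either $|u|=O(\eta)$ or $|A_4|\ge c|u|^4$. In both cases $|u|^2=O(\eta)$ on
$E_\Lambda(C\eta)$.

\smallskip\noindent\textbf{Step 2: a change of variables.}
For fixed $u\ne0$, let $W_u\subset\CC^3$ be the ball of radius $\delta|u|$ about
$(-u,0,0)$. On $W_u$, the real derivative of
$(y_1,x_2,y_2)\mapsto(A_1,A_2,A_3/u)$ is within $O(\delta+|u|)$ of the
complex-linear map
\[
 \begin{pmatrix}1&0&0\\0&1&1\\0&-1&1\end{pmatrix},
\]
whose real determinant is $4$. Fix a small absolute $\delta>0$. For small $u$,
the map is then bi-Lipschitz on $W_u$ with absolute constants. Its image
contains a ball of radius $c|u|$ about $(0,-u^2,0)$, the image of the center.

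Fix a large closed polydisc $\mathcal D\subset\CC^4$ about $0$, of radius at
least $1$. For large $m$, each $(\zeta,t_1,t_2,t_3)\in\mathcal D$ with
$\zeta\ne0$ determines exactly one $a$ with
\[
 u=\sqrt{8\eta}\,\zeta,\qquad (y_1,x_2,y_2)\in W_u,\qquad
 A_j=-2\eta|u|^2t_j\quad(j=1,2,3).
\]
By Step~1, these points cover $E_\Lambda(C\eta)$ if $\mathcal D$ is large
enough. By the bi-Lipschitz bound, the left side of \eqref{eq:near} is
$O(|u|^2+\eta|u|)$ at all of them. So they lie in $U_\Lambda$ and satisfy
\eqref{eq:near} and \eqref{eq:x2y2} uniformly. The Jacobian of
$a\mapsto(u,A_1,A_2,A_3)$ at these points is $(4+o(1))|u|^2$. Hence Lebesgue
measure has, in the variables $(\zeta,t_1,t_2,t_3)$, the density
\begin{equation}\label{eq:limitdensity}
 (1+o(1))\,\frac{8\eta\,(2\eta|u|^2)^6}{4|u|^2}
 =(1+o(1))\,2^{22}\eta^{12}|\zeta|^{10},
\end{equation}
uniformly on $\mathcal D$.

\smallskip\noindent\textbf{Step 3: the limiting event.}
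Fix a point of $\mathcal D$ with $\zeta\ne0$, and put
$t_4:=-\zeta^4/|\zeta|^2$. By \eqref{eq:x2y2},
$A_4=-2\eta|u|^2(t_4+o(1))$. Since $\log|u|^{-2}\sim\log m$,
\[
 |u|^{q_m}-|u|^2=|u|^2\bigl(|u|^{-2/(m+1)}-1\bigr)=(1+o(1))\eta|u|^2,
\]
and $y_1$ contributes asymptotically the same amount. The coefficients $x_2,y_2$
have order $\eta$, so their contributions are $O(\eta^3)$. Finally,
$\xi:=\sum_{\alpha\ne0}|a_\alpha|^{q_m}=O(\eta)$, so
$(1+\xi)^{1+1/m}-(1+\xi)=O(\eta/m)=o(\eta^2)$. Thus
$h_m(a)=(2+o(1))\eta|u|^2$, and
\[
 \frac{\|a\|_{q_m}^2-\|P_a\|_\infty^2}{2\eta|u|^2}
 \longrightarrow\min_{z\in\TT}\Bigl(1+2\re\sum_{j=1}^4t_jz^j\Bigr).
\]
The limit is positive in the interior of $\mathcal K$ and negative outside
$\mathcal K$. The boundary of this convex body has measure zero.

In polar coordinates one sees that $\zeta\mapsto t_4$ sends
$|\zeta|^{10}\,d\zeta$ to $\frac12|t_4|^4\,dt_4$. Moreover, $\mathcal D$
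contains every point for which $t\in\mathcal K$. The proposition now follows
from \eqref{eq:limitdensity} by dominated convergence.
\end{proof}

\section{Proof of Theorem A}

\begin{proof}
We first prove \eqref{eq:gap}. If $N=1$, then $R_m\equiv1$. If $N\ge14$,
Proposition~\ref{prop:large} applies. Let $2\le N\le13$.

Enumerate $\Lambda=\{\alpha^1,\dots,\alpha^N\}$, and call the set of quadruples
$(i,j,i',j')$ with $\alpha^i-\alpha^j=\alpha^{i'}-\alpha^{j'}$ the
\emph{pattern} of $\Lambda$. The pattern determines the function $\Delta$ on
$\CC^N$. It also determines whether $\Lambda$ is a five-term progression. The
linear map $\alpha\mapsto\sum_j(2m+1)^j\alpha_j$ is injective on
$\{-m,\dots,m\}^n$, so every pattern is realized by a subset of $\ZZ$. There are
finitely many patterns with $N\le13$. We fix one realization of each,
independently of $m$ and $n$.

Let $\Gamma\subset\ZZ$ be the chosen realization for $\Lambda$. Divide the
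sphere according to the position of a coefficient of largest modulus. By
\eqref{eq:necessary}, \eqref{eq:density} and Lemma~\ref{lem:gain},
\begin{equation}\label{eq:charts}
 \mu_\Lambda\{R_m>1\}\le\mu_\Gamma\{\Delta<h_m\}
 \le C\sum_{\gamma\in\Gamma}
 \bigl(m^{-14}+\vol E_{\Gamma-\gamma}(C\eta_m)\bigr).
\end{equation}
The term $m^{-14}$ accounts for the ball $r<m^{-7}$. If $\Lambda$ is not a
five-term progression, Proposition~\ref{prop:volume} applies to every
$\Gamma-\gamma$. Only finitely many sets occur, so the right side is
$O(\eta_m^{12+c})$ with absolute constants. Decreasing $c$ to absorb the
logarithm, and increasing $C$ to cover small $m$, we obtain \eqref{eq:gap}.

Now let $\Lambda=\{\alpha+j\beta:|j|\le2\}$ be a five-term progression. Such
supports exist for every $m\ge4$; one is $\{(m-j,j):0\le j\le4\}$. The character
$z\mapsto z^\beta$ maps $\TT^n$ onto $\TT$. Hence $\mu_\Lambda\{R_m>1\}$ equals
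the corresponding measure for $\{-2,\dots,2\}\subset\ZZ$. In particular, it is
the same for all five-term progressions of degree $m$.

The four charts in which a noncentral coefficient is largest contribute
$O(\eta_m^{12+c})$, exactly as in \eqref{eq:charts}. In the central chart, the
density \eqref{eq:density} is $24\pi^{-4}(1+o(1))$ uniformly on $X_m$. By
Proposition~\ref{prop:five},
\[
 \eta_m^{-12}\mu_\Lambda\{R_m>1\}\longrightarrow
 \frac{24\cdot2^{21}}{\pi^4}\int_{\mathcal K}|t_4|^4\,dt=\kappa.
\]
Since $m^{-12-c}=o(\eta_m^{12})$, comparison with \eqref{eq:gap} proves
\eqref{eq:main} and identifies the maximizers for all large $m$.
\end{proof}

\section{A sampling consequence}

The almost sure statement in \cite[Theorem~A]{PT} concerns one random polynomial
in each degree. Its sharp form for repeated sampling is the following.

\begin{corollary}\label{cor:sampling}
Let $(J_m)_{m\ge2}$ be positive integers. Given supports
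$\Lambda_m\subseteq\mathcal M_{m,n_m}$, let $a^{(m,j)}$, for $m\ge2$ and
$1\le j\le J_m$, be independent vectors with laws $\mu_{\Lambda_m}$. The
following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For every choice of dimensions and supports, almost surely
$\max_{j\le J_m}R_m(a^{(m,j)})\le1$ for all sufficiently large $m$.
\item $\sum_{m\ge2}J_m(\log m/m)^{12}<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (ii) holds, then by Theorem~\ref{thm:A} the events $\{R_m(a^{(m,j)})>1\}$
have summable probabilities, and the first Borel--Cantelli lemma gives (i). If
(ii) fails, let $\Lambda_m$ be a five-term progression for every $m\ge4$. The
events are independent and their probabilities have infinite sum, so almost
surely infinitely many of them occur. Each degree contains only finitely many
of these events, so (i) fails.
\end{proof}

For example, when $J_m=\lceil m^p\rceil$ with $p\ge0$, assertion (i) holds
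exactly for $p<11$.

\end{document}
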